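# Equivalence Checking for Two Classes of List Programs That Sort, Filter and Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs over lists whose items carry a tag from a finite set and one key from an infinite ordered domain. A *list transducer* reads its input once. At every step it may concatenate, reverse, sort, deduplicate and filter its list variables. Its control may test whether a given item occurs in such a variable, but may not inspect the variable in any other way. A *branching program* recurses, as quicksort does, on disjoint filters of the tail of its argument. It emits only the key of the head, and concatenates the returned lists without copying or examining them.

We prove that functional equivalence of two programs from these classes is decidable, and complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. The problem is PSPACE-complete when lists are not duplicated, the control makes no membership tests, and recursive calls filter keys by intervals. This fragment contains quicksort and all streaming data-string transducers of Alur and Černý. Equivalence becomes undecidable if a program may take the head of a computed list or test it for emptiness.

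## 1 Introduction

Alur and Černý [1] showed that equivalence of single-pass list programs over ordered data is decidable in PSPACE. Their streaming data-string transducers (SDSTs) remember boundedly many keys and build their output by concatenation. This covers one call of insert, delete or reverse. They also list tasks that the model cannot perform, among them sorting, detecting duplicates, and deleting an entry because a matching entry occurs elsewhere. Each of these needs access to unboundedly many keys. The obvious ways of granting such access, namely two-way motion, several traversing pointers, and data automata with order, make even reachability undecidable [1, 5].

We show that equivalence is decidable for programs that perform all three tasks. We consider two classes.

- *List transducers* extend SDSTs with list operations, including stable sorting, duplicate removal and deletion by key. The operations may be applied inside the loop, to lists built by earlier operations. Lists may be copied, and the control may branch on membership of an item in a list.
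- *Branching programs* may make several recursive calls on disjoint filtered parts of the tail of their argument. Quicksort is the standard example.

Equivalence of any two such programs is decidable and $\mathbf F_{\omega^\omega}$-complete (Theorem 1). It is PSPACE-complete for *simple* programs, which duplicate no list, do not branch on membership, and filter keys by intervals in recursive calls (Theorem 2). Thus quicksort can be compared with an insertion-based sort on all inputs, stability included, within the space bound of [1] and without user-supplied invariants.

The proof in [1] guesses, for each variable, on which side of a mismatch its contents will land. Sorting and filtering scatter those contents, so we argue differently. Two different outputs already differ when restricted to some pair of keys. Under this restriction, every list operation becomes a concatenation of finitely many *views* of its arguments, and all but boundedly many pending recursive calls become irrelevant. The other keys still affect the control, but only through a well-quasi-ordered abstraction. We finish with a backward search over pairs consisting of an abstract control and a polynomial.

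The restriction on inspecting computed lists cannot simply be dropped. One use of `head`, or one emptiness test, makes equivalence undecidable. Even for simple list transducers, it is undecidable whether the output is ever empty (Theorems 3 and 4).

## 2 List transducers

### 2.1 Data strings and list operations

Fix an infinite totally ordered set $D$ of *keys*. A *symbol* over a finite set $\Gamma$ of tags is a pair $(\gamma,k)\in\Gamma\times D$. A *data string*, or list, is a finite sequence of symbols. For $K\subseteq D$, we write $u|K$ for the subsequence of $u$ formed by the symbols with keys in $K$.

Let $v$ range over data variables, which hold keys, and let $x$ range over list variables. A *condition* $\varphi$ describes a set of symbols. It is a Boolean combination of the atoms
$$\mathit{tag}=\gamma,\qquad \mathit{key}<v,\qquad v<\mathit{key},\qquad (\gamma,\mathit{key})\in x .$$
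*Terms* are given by
$$t::=\varepsilon\mid(\gamma,v)\mid x\mid t\cdot t\mid \mathsf{rev}(t)\mid\mathsf{sort}(t)\mid\mathsf{uniq}(t)\mid\mathsf{edit}_\chi(t).$$
Here $\mathsf{rev}$ reverses a list, $\mathsf{sort}$ sorts it stably by key, and $\mathsf{uniq}$ keeps only the first symbol with each key.

In $\mathsf{edit}_\chi$, the parameter $\chi$ is a sequence of rules $\varphi_i\to\gamma_i$. Each symbol keeps its key and receives the tag of the first rule whose condition it satisfies. A symbol satisfying no condition is deleted. The filter $\mathsf{sel}_\varphi(t)$, which keeps exactly the symbols satisfying $\varphi$, is a special case.

A family of terms is *copyless* if each list variable $x$ either occurs at most once in the family, or occurs only in subterms $\mathsf{sel}_\varphi(x)$ with pairwise exclusive conditions. Occurrences inside conditions are not counted. Two conditions are *exclusive* if no symbol satisfies both under any valuation.

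### 2.2 Transducer definition

A *list transducer* from $\Sigma$ to $\Gamma$ consists of:

- a finite set of states, with an initial state;
- a finite set $V$ of data variables, containing $\mathit{curr}$, and a finite set $X$ of list variables;
- a partial map $O$ from states to terms;
- a finite sequence of transitions $(q,\sigma,\psi,q',\alpha)$.

The *guard* $\psi$ is a Boolean combination of comparisons $v<v'$ and *lookups* $(\gamma,v)\in x$. The assignment $\alpha$ maps $V$ to $V$ and $X$ to terms.

Initially, list variables are empty and data variables are undefined. On reading $(\sigma,k)$ in state $q$, the transducer sets $\mathit{curr}$ to $k$. It then takes the first transition for $q$ and $\sigma$ whose guard holds, and executes $\alpha$ in parallel. A guard that mentions an undefined variable fails, and a term that mentions one is undefined.

If the input ends in state $q$, the output is the value of $O(q)$. The output is undefined if this value is undefined or if the run gets stuck.

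A list transducer is *simple* if its guards contain no lookups, each family $(\alpha(x))_{x\in X}$ is copyless, and each term $O(q)$ is copyless. Conditions inside its terms may still test membership. Every SDST is a simple list transducer.

### 2.3 Examples

The update $x:=x\cdot(\sigma,\mathit{curr})$ stores the input, and the output term $\mathsf{sort}(x)$ then sorts it. The output term
$$\mathsf{sel}_{\neg(\mathit{tag}=\mathit{private}\ \wedge\ (\mathit{public},\mathit{key})\in x)}(x)$$
instead deletes each private entry that has a public counterpart. This is the transduction $F_3$ of [1], which no SDST computes.

Sorting by insertion is the update
$$x:=\mathsf{sel}_{\mathit{key}\le \mathit{curr}}(x)\cdot(\sigma,\mathit{curr})\cdot\mathsf{sel}_{\mathit{key}>\mathit{curr}}(x),$$
and a move-to-front list is maintained by $x:=(\sigma,\mathit{curr})\cdot\mathsf{sel}_{\mathit{key}\ne\mathit{curr}}(x)$. All these transducers are simple.

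With lookups, a transducer can reject inputs that contain duplicates. It can also model a container by reading its input as an unbounded sequence of method calls. Insertions and deletions update $x$, a query appends its answer to a log, and a dump executes $\mathit{log}:=\mathit{log}\cdot\mathsf{sort}(x)$. Equivalence then compares two containers under all call sequences.

### 2.4 Properties

The first lemma is a form of the projection lemma of trace theory [7].

**Lemma 1.** *If $u\ne u'$, then $u|\{d,e\}\ne u'|\{d,e\}$ for some keys $d<e$.*

*Proof.* Remove the longest common prefix. Choose $d<e$ so that they include the keys of the first symbols of the two remainders, where these exist. The restricted remainders begin with different symbols, or exactly one of them is empty. ∎

**Lemma 2.** *Let $K\subseteq D$. The restriction to $K$ of the value of a term can be obtained by evaluating the term with each $x$ replaced by $x|K$, also in conditions, and with each subterm $(\gamma,v)$ whose key is outside $K$ replaced by $\varepsilon$.*

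*Proof.* We use induction on the term. Concatenation, reversal, stable sorting and $\mathsf{uniq}$ commute with restriction to $K$. An edit preserves keys, and its effect on a symbol with key $k$ depends on the list variables only through the lists $x|\{k\}$. ∎

Let $\mathrm{first}(u)$ keep only the first occurrence of each symbol of $u$, and let $\mathrm{last}(u)$ keep only the last. The *summary* of $u$ is the pair $(\mathrm{first}(u),\mathrm{last}(u))$. It determines which symbols occur in $u$. Over a fixed finite set of keys there are finitely many summaries.

**Lemma 3.** *The summaries of $u$ and $u'$ determine the list $\mathsf{uniq}(u)$ and the summaries of $uu'$, $\mathsf{rev}(u)$, $\mathsf{sort}(u)$ and $\kappa(u)$. Here $\kappa$ is any given partial map on symbols, applied symbol by symbol and deleting the symbols outside its domain.*

*Proof.* We have $\mathsf{uniq}(u)=\mathsf{uniq}(\mathrm{first}(u))$ and
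$$\begin{aligned}
\mathrm{first}(uu')&=\mathrm{first}(\mathrm{first}(u)\,\mathrm{first}(u')), & \mathrm{first}(\mathsf{rev}(u))&=\mathsf{rev}(\mathrm{last}(u)),\\
\mathrm{first}(\mathsf{sort}(u))&=\mathsf{sort}(\mathrm{first}(u)), & \mathrm{first}(\kappa(u))&=\mathrm{first}(\kappa(\mathrm{first}(u))).
\end{aligned}$$
The identity for $\mathsf{sort}$ uses stability. The four displayed identities also hold with first and last exchanged. ∎

## 3 Functional programs with branching recursion

### 3.1 Syntax and semantics

A *branching program* is a finite set of mutually recursive functions. Each takes data parameters $\bar v$ and one list over $\Sigma$, and returns $r$ lists over $\Gamma$. On the empty list, every function returns $r$ empty lists.

On a list $(\sigma,\mathit{curr})::l$, a function makes an exhaustive case distinction on $\sigma$ and on comparisons among $\bar v,\mathit{curr}$. Each case has a body
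$$\mathtt{let}\ z_1=f_1(\bar v_1,\mathsf{sel}_{\varphi_1}(l)),\ \dots,\ z_n=f_n(\bar v_n,\mathsf{sel}_{\varphi_n}(l))\ \mathtt{in}\ (u_1,\dots,u_r)$$
with $n\ge0$, subject to the following restrictions.

- The arguments $\bar v_i$ are taken from $\bar v,\mathit{curr}$.
- The $\varphi_i$ are pairwise exclusive conditions over $\bar v,\mathit{curr}$, without membership atoms.
- The $u_j$ are concatenations of symbols $(\gamma,\mathit{curr})$ and components of the $z_i$. Each component is used at most once in the body.

A main function without data parameters is applied to the input and returns $x_1,\dots,x_r$. The output is the value of a fixed *output term* over $x_1,\dots,x_r$ that has no data variables. Branching programs always terminate and produce an output.

A branching program is *simple* if its output term is copyless and each $\varphi_i$ is a conjunction of a condition on the tag and comparisons of $\mathit{key}$ with variables by $<,\le,\ge,>$. From now on, *program* means a list transducer or a branching program. We write $[\![P]\!]$ for the partial function computed by $P$.

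### 3.2 Examples

Write $a=(\sigma,\mathit{curr})$, and take $r=1$ with output term $x_1$. Consider
$$\begin{aligned}
\mathit{qs}(a::l)&=\mathit{qs}(\mathsf{sel}_{\mathit{key}<\mathit{curr}}(l))\cdot a\cdot \mathit{qs}(\mathsf{sel}_{\mathit{key}\ge\mathit{curr}}(l)),\\
\mathit{pre}(a::l)&=a\cdot\mathit{pre}(\mathsf{sel}_{\mathit{key}<\mathit{curr}}(l))\cdot \mathit{pre}(\mathsf{sel}_{\mathit{key}\ge\mathit{curr}}(l)),\\
\mathit{nub}(a::l)&=a\cdot\mathit{nub}(\mathsf{sel}_{\mathit{key}\ne\mathit{curr}}(l)).
\end{aligned}$$
These compute quicksort, the preorder traversal of the search tree built by successive insertions, and duplicate removal. The first two are simple.

Programs need not commute with restriction of the *input*. For instance, $\mathit{pre}(2,3,1)$ restricted to $\{1,3\}$ is $(1,3)$, whereas $\mathit{pre}(3,1)=(3,1)$. So we cannot just discard the other keys of the input.

## 4 From programs to table machines

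Programs commute with order-preserving renaming of the keys of their input. Every finite total order embeds in both $D$ and $\mathbb Q$. Hence equivalence over $D$ coincides with equivalence over $\mathbb Q$, and we assume $D=\mathbb Q$.

### 4.1 Table machines

Given keys $d<e$, we identify $\Gamma\times\{d,e\}$ with a fixed finite alphabet $\Delta$.

A *table machine* has finite sets of states $Q$, registers $R$, labels $\Lambda$ and word variables $Y$. Three registers $\mathsf d,\mathsf e,\mathsf{in}$ are distinguished. A configuration consists of a state, a key in each register, a *table* $T:\mathbb Q\to\Lambda$, and a valuation $\eta:Y\to(\Delta\cup\{\bot\})^*$.

The machine starts in a fixed state, with $e$ in $\mathsf e$ and $d$ in all other registers. The table initially has a fixed constant value $\lambda_0$, and all word variables are empty. We call this valuation $\eta_0$.

The *observation* of a configuration consists of the state, the order and equality relations among the registers, and the label of the key in each register. The *position* of a key records how it compares with each register.

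On reading $(\sigma,k)$, the machine first stores $k$ in $\mathsf{in}$. The tag $\sigma$ and the resulting observation then determine four simultaneous updates:

1. a new state;
2. an assignment of registers to registers, leaving $\mathsf d,\mathsf e,\mathsf{in}$ unchanged;
3. a relabelling $T(k'):=\theta(T(k'),\text{position of }k')$ of all keys $k'$;
4. a substitution $s:Y\to(Y\cup\Delta\cup\{\bot\})^*$, executed as $y:=s(y)$.

At the end of the input, the observation determines an *output word* $W\in(Y\cup\Delta\cup\{\bot\})^*$, and the result is $\eta(W)$.

The machine *tracks* a program $P$ if, for all $d<e$ and all inputs $w$, its result is $[\![P]\!](w)|\{d,e\}$ when $[\![P]\!](w)$ is defined, and is $\bot$ otherwise.

We call a machine constructed from $P$ *small* if the following hold, with bounds polynomial in the size of $P$.

- **(S1)** There is only one label.
- **(S2)** There are polynomially many registers, and states and word variables have names of polynomial length. Given $P$, the observation and the input tag, the next state, the register assignment and each word $s(y)$ are computable in polynomial time. So is $W$.
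- **(S3)** Applying any sequence of the machine's substitutions to an output word yields a word with at most $m$ variable occurrences, where $m$ is polynomial.

### 4.2 From list transducers to table machines

**Proposition 1.** *For every list transducer, a table machine that tracks it can be constructed in elementary time. If the transducer is simple, the machine can be chosen small.*

*Proof.* We describe the control, then the word variables, and then the simple case.

*Control.* The machine has a register for each data variable, and reads $\mathit{curr}$ as $\mathsf{in}$ during a step. Its state records:

- the state of the transducer, or the fact that it is stuck;
- the set of defined variables;
- the summary of $x|\{d,e\}$ for each $x\in X$.

The label $T(k)$ records the summaries of all the lists $x|\{k\}$, with the key erased. Undefined lists are represented as empty.

The observation determines every guard, because a lookup $(\gamma,v)\in x$ can be read from the label of $v$. It therefore determines the transition taken.

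On symbols with key $k$, each edit in the assignment acts as a partial map determined by $T(k)$ and the position of $k$. The position also says which subterms $(\gamma,v)$ have key $k$. By Lemmas 2 and 3 with $K=\{k\}$, the new label is a function of the old label and the position.

The same lemmas with $K=\{d,e\}$ give the summary of the restriction of every subterm, and hence the new state. Here each edit acts as a partial map $\kappa:\Delta\rightharpoonup\Delta$ determined by the summaries in the state and the order of the registers.

*Word variables.* A *view* is a pair $\langle h,+\rangle$ or $\langle h,-\rangle$, where $h:\Delta\rightharpoonup\Delta$ is a partial map. For a term $t$, let $\langle h,+\rangle t$ be the word obtained by restricting the value of $t$ to $\{d,e\}$ and applying $h$, deleting letters outside its domain. Let $\langle h,-\rangle t$ be the reverse of this word.

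The machine has a word variable holding $\langle h,\pm\rangle x$ for each $x\in X$ and each view with nonempty domain. Write $h_d$ and $h_e$ for the restrictions of $h$ to letters with key $d$ and key $e$. By Lemma 2,
$$\begin{aligned}
\langle h,+\rangle(t\cdot t')&=\langle h,+\rangle t\ \cdot\ \langle h,+\rangle t', & \langle h,+\rangle\mathsf{rev}(t)&=\langle h,-\rangle t,\\
\langle h,+\rangle\mathsf{sort}(t)&=\langle h_d,+\rangle t\ \cdot\ \langle h_e,+\rangle t, & \langle h,+\rangle\mathsf{edit}_\chi(t)&=\langle h\circ\kappa,+\rangle t .
\end{aligned}$$
The rules for the sign $-$ are obtained by flipping all signs and reversing the order of the factors.

A view with empty domain gives $\varepsilon$. A view of $\varepsilon$, of $(\gamma,v)$ or of $\mathsf{uniq}(t)$ is a word of length at most two that the control already knows. For $\mathsf{uniq}$ this follows from Lemma 3.

Thus each $\langle h,\pm\rangle\alpha(x)$ expands into a word over letters and word variables, and these expansions form the substitution. The output word is the expansion of $\langle\mathrm{id},+\rangle O(q)$, or $\bot$ if the output is undefined. By induction on the input, the machine tracks the transducer.

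*Simple transducers.* The table was consulted only for lookups in guards, so it can be dropped. This gives (S1).

Call a collection of views, counted with multiplicity, *disjoint* if their domains are nonempty and pairwise disjoint. Such a collection has at most $|\Delta|$ members. If the views applied to a term form a disjoint collection, then so do the views that the rules pass to each immediate subterm, once empty domains are discarded. Indeed, sorting splits domains, and an edit replaces them by their preimages under $\kappa$. So an expansion visits each subterm at most $|\Delta|$ times, which gives (S2).

Call a word *disjoint* if, for each $x$, the views of $x$ occurring in it form a disjoint collection. Apply a substitution to such a word. Each term $\alpha(x')$ receives a disjoint collection, and hence so does each occurrence of $x$ in these terms.

If $x$ has several occurrences, they lie directly under exclusive filters. The domain of a view reaching an occurrence contains only letters accepted by its filter. The resulting word is therefore disjoint. For the same reason, output words are disjoint. This gives (S3) with $m=|X||\Delta|$. ∎

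### 4.3 From branching programs to table machines

**Proposition 2.** *For every branching program, a table machine that tracks it can be constructed in elementary time. If the program is simple, the machine can be chosen small.*

*Proof.* We unfold the recursion in the order of the input. A *pending call* $(f,\bar k,A)$, with $A\subseteq\Sigma\times\mathbb Q$, stands for $f$ applied to $\bar k$ and to the subsequence of the unread input formed by the symbols in $A$.

After any prefix of the input, the result of the main function is described by $r$ words over output symbols and *holes*. A hole is a component of a pending call, and occurs at most once. Initially there is one pending call, with $A=\Sigma\times\mathbb Q$.

When a symbol $a$ is read, pending calls with $a\notin A$ are unchanged. A call with $a\in A$ is replaced by its body, and the new calls have the sets $A\cap\varphi_i$. Since the $\varphi_i$ are exclusive, the sets of the pending calls stay pairwise disjoint. At the end of the input, every hole evaluates to $\varepsilon$.

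Say that a pending call is *live* if $A$ meets $\Sigma\times\{d,e\}$. By disjointness, at most $2|\Sigma|$ calls are live. By induction on the recursion, a call returns only keys that occur in its list argument. So a call that is not live contributes nothing to the restriction to $\{d,e\}$.

Delete the holes of such calls, and delete all output symbols with keys outside $\{d,e\}$. The remaining holes cut the $r$ words into at most $(2|\Sigma|+1)r$ stretches over $\Delta$.

The machine numbers the live calls. It stores their function names and the arrangement of their holes in its state, and their parameters in registers. The table is
$$T(k)=\{(j,\sigma):(\sigma,k)\text{ belongs to the set of live call }j\}.$$
The label of $\mathsf{in}$ identifies the live call that consumes the input symbol, if there is one. The input tag and the order of the registers select its body. That order and the labels of $\mathsf d,\mathsf e$ determine which new calls are live. Membership of $(\sigma,k)$ in $A\cap\varphi_i$ depends only on $\sigma$, $T(k)$ and the position of $k$. Hence all these updates are steps of a table machine. On observations that violate the stated invariants, the machine does nothing.

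Treat the stretches as list variables. Each step updates them by a copyless assignment that uses only concatenation and constant letters. At the end, another such assignment forms $x_1|\{d,e\},\dots,x_r|\{d,e\}$. By Lemma 2, the output term applied to these lists gives the required result. The machine maintains summaries and views of the stretches, and evaluates the output term, exactly as in Proposition 1.

If the program is simple, each set $A$ is the product of a set of tags and an interval whose finite endpoints are input keys. Two more registers per live call hold the endpoints. The state holds the set of tags and records whether each end is open, closed or infinite. This replaces the table and gives (S1). Properties (S2) and (S3) follow as in Proposition 1. ∎

## 5 Decision problems

### 5.1 A sound and complete abstraction

Given programs $P_1,P_2$, run their tracking machines in parallel, sharing $\mathsf d,\mathsf e,\mathsf{in}$. Pairing states and labels gives one table machine with two output words $W_1,W_2$. By Lemma 1, the programs are equivalent if and only if $\eta(W_1)=\eta(W_2)$ in every reachable configuration.

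A *control* $c$ consists of a state and a word over the finite alphabet $\Lambda\cup(\Lambda\times2^R)$ in which each register occurs in exactly one letter. We write $|c|$ for the length of the word. Letters from $\Lambda$ are *gaps*, and the others are *points*. A point is *marked* if it contains a register.

A control describes a configuration if it has the same state and its word is $\ell_0p_1\ell_1\cdots p_n\ell_n$, where, for some keys $k_1<\dots<k_n$:

- $p_i$ consists of $T(k_i)$ and the set of registers holding $k_i$;
- $T$ has the constant values $\ell_0,\dots,\ell_n$ on the $n+1$ open intervals that these keys determine.

The initial control $c_0$ has the word $\lambda_0\,(\lambda_0,R\setminus\{\mathsf e\})\,\lambda_0\,(\lambda_0,\{\mathsf e\})\,\lambda_0$, whatever $d$ and $e$ are.

We define steps on all controls, whether or not gaps and points alternate in them.

1. Choose an input tag and a letter. If the letter is a gap $\ell$, replace it by $\ell\,(\ell,\emptyset)\,\ell$ and choose the new point.
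2. Move $\mathsf{in}$ to the chosen point, and read off the observation.
3. Relabel every letter by $\theta$, using its position relative to the marked points. Then reassign the registers and change the state.

We write $c\xrightarrow{s}c'$ if the step has substitution $s$.

Every machine step is matched by a step on a describing control. The converse holds because every open interval of $\mathbb Q$ contains a key. We may therefore work with the pairs $(c,\eta)$ reachable from $(c_0,\eta_0)$.

Write $c\le c'$ if the states agree and the word of $c$ is a subsequence of the word of $c'$. Each register occurs once in both words, so the embedding matches up all marked points. Hence $c$ and $c'$ have the same observation.

**Lemma 4.**

(a) *If $c\le c'$ and $c\xrightarrow{s}b$, then $c'\xrightarrow{s}b'$ for some $b'\ge b$.*

(b) *If $c'\xrightarrow{s}b'$ and $b'\ge b$, then there are $c\le c'$ and $b''\ge b$ with $c\xrightarrow{s}b''$ and $|c|\le|b|+|R|+1$.*

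*Proof.* For (a), choose in $c'$ the image of the letter chosen in $c$, with the same tag. The observations agree. Corresponding letters have equal labels and positions, so they are updated in the same way.

For (b), fix an embedding of $b$ in $b'$. Obtain $c$ from $c'$ by keeping the marked points, the chosen letter, and the letters from which the embedded copy of $b$ descends. The same step from $c$ produces exactly the descendants of the kept letters, and these include the copy of $b$. ∎

For word variables we use the standard polynomial encoding [4, 19]. Number the letters of $\Delta\cup\{\bot\}$ from $1$ to $B-1$. Let $\mathrm{val}(u)$ be the number written $u$ in base $B$, and let $\mathrm{pow}(u)=B^{|u|}$. The map $\mathrm{val}$ is injective, and
$$\mathrm{val}(uu')=\mathrm{val}(u)\,\mathrm{pow}(u')+\mathrm{val}(u'),\qquad \mathrm{pow}(uu')=\mathrm{pow}(u)\,\mathrm{pow}(u').$$

Regard $\mathrm{val}(y)$ and $\mathrm{pow}(y)$, for $y\in Y$, as indeterminates. For a word $W$ with $m$ variable occurrences, $\mathrm{val}(W)$ and $\mathrm{pow}(W)$ become polynomials of degree at most $m$.

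For a polynomial $p$ with rational coefficients, let $p\circ s$ be the result of replacing each $\mathrm{val}(y)$ and $\mathrm{pow}(y)$ by $\mathrm{val}(s(y))$ and $\mathrm{pow}(s(y))$. If $s$ changes $\eta$ into $\eta'$, then $p(\eta')=(p\circ s)(\eta)$.

Put $p_c=\mathrm{val}(W_1)-\mathrm{val}(W_2)$, using the output words at $c$. We have shown:

> $(\ast)$ The programs are equivalent if and only if $p_c(\eta)=0$ for every reachable pair $(c,\eta)$.

### 5.2 Equivalence checking

The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(f(n))$ for some multiply recursive $f$, where $(F_\alpha)$ is the fast-growing hierarchy [17]. A sequence of words is *bad* if no word is a subsequence of a later one. We use two known results.

- **Length bound** ([18, Eq. (37)], with [17, Section 4]). Let $G(x)=x^2+1$. Every bad sequence $w_0,w_1,\dots$ over $N$ letters with $|w_i|<G^i(n_0)$ has length at most $F_{\omega^\omega}(f(N+n_0))$, for a fixed multiply recursive $f$. A primitive recursive function of this bound is again bounded in the same form.
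- **Hardness** ([6], see also [17]). Reachability of a given state in a lossy channel system with one initially empty channel is $\mathbf F_{\omega^\omega}$-hard.

**Theorem 1.** *Given two programs, each a list transducer or a branching program, it is decidable whether they compute the same partial function. The problem is $\mathbf F_{\omega^\omega}$-complete. Hardness holds already for list transducers that use only copyless concatenation and lookups.*

*Proof.* An *obligation* is a pair $(c,p)$ of a control and a polynomial. It *holds* at $(c',\eta)$ if $c\not\le c'$ or $p(\eta)=0$. It is *valid* if it holds at all reachable pairs.

*Algorithm.* Fix a monomial order that refines total degree. Maintain a list $L$ of obligations, initially empty, and a queue of *candidates*. The initial candidates are the pairs $(c,p_c)$ with $|c|\le|R|$.

To process a candidate $(c,p)$, apply multivariate division to $p$ by the polynomials
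$$\{p':(c',p')\in L,\ c'\le c\}.$$
The remainder $\bar p$ differs from $p$ by an element of the ideal generated by these polynomials. Its degree is at most that of $p$, and none of its monomials is divisible by any of their leading monomials.

If $\bar p\neq0$, append $(c,\bar p)$ to $L$. In that case also enqueue every pair $(b,\bar p\circ s)$ such that
$$|b|\le|c|+|R|+1\quad\text{and}\quad b\xrightarrow{s}b'\ \text{ for some }b'\ge c.$$
There are finitely many such pairs. When the queue is empty, answer "equivalent" if and only if every obligation in $L$ holds at $(c_0,\eta_0)$.

*Termination.* Encode an entry of $L$ as a word: its state, then the word of its control, then its leading monomial written as a sorted sequence of indeterminates. The three parts use disjoint alphabets.

Suppose that an earlier code is a subsequence of a later one. Then the earlier control is below the later control, and the earlier leading monomial divides the later one. This contradicts the division step. So the codes form a bad sequence, and $L$ is finite by Higman's lemma.

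*Correctness.* Suppose that the programs are equivalent. The initial candidates are valid by $(\ast)$, since $c\le c'$ implies $p_c=p_{c'}$. If a candidate and all entries of $L$ are valid, then so is the remainder, because every divisor vanishes at each reachable pair whose control is above $c$.

Now let $(c,\bar p)$ be valid, and let $(b,\bar p\circ s)$ be enqueued for it. By Lemma 4(a), every reachable pair $(b_1,\eta)$ with $b_1\ge b$ has an $s$-successor $(c_1,\eta')$ with $c_1\ge c$. Thus $(\bar p\circ s)(\eta)=\bar p(\eta')=0$. By induction, all entries of $L$ are valid, and the algorithm answers "equivalent".

Conversely, suppose that it gives this answer. Call a pair *good* if all entries of the final list $L$ hold at it. For every candidate $(c,p)$, the polynomial $p$ lies in the ideal generated by the entries of $L$ with control at most $c$. So all candidates hold at every good pair.

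Let $(c,\eta)$ be good, and let $(c',\eta')$ be an $s$-successor. Take $(b,p)\in L$ with $b\le c'$. By Lemma 4(b), some candidate $(c_1,p\circ s)$ has $c_1\le c$. Hence $p(\eta')=(p\circ s)(\eta)=0$, and $(c',\eta')$ is good. The initial pair is good, so all reachable pairs are.

Finally, keeping only the marked points of a control $c$ gives an initial candidate below $c$ with polynomial $p_c$. Therefore $p_c(\eta)=0$ at every reachable pair, and $(\ast)$ gives equivalence.

*Upper bound.* Let $M\ge2$ bound the lengths of all output words and all words $s(y)$. Entry $i$ of $L$, counting from $0$, results from at most $i$ backward steps. Its code therefore has length at most
$$(i+1)(|R|+1)+M^{i+1}<G^i(M+|R|+2).$$
The size of the alphabet, $M$ and $|R|$ are elementary in the input size. The running time is primitive recursive in the input size and the final length of $L$. The length bound now gives membership in $\mathbf F_{\omega^\omega}$.

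*Lower bound.* Take a lossy channel system whose rules send or receive one message. Postponing losses does not affect reachability of a state. So we may assume that a receive discards a prefix of the channel and takes the next message, and that no other losses occur.

The transducer stores the state of the system and uses its rules as input tags. The first input key initializes two data variables, $\mathit{sent}$ and $\mathit{read}$.

- A rule sending $a$ requires $\mathit{sent}<\mathit{curr}$. It executes $x:=x\cdot(a,\mathit{curr})$ and $\mathit{sent}:=\mathit{curr}$.
- A rule receiving $a$ requires $\mathit{read}<\mathit{curr}$ and $(a,\mathit{curr})\in x$. It executes $\mathit{read}:=\mathit{curr}$.

The channel is represented by the symbols of $x$ with keys above $\mathit{read}$. Under this representation, runs of the transducer are runs of the system. Every finite run of the system is obtained by giving its sends increasing keys.

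Define the output only in the target state. The transducer is equivalent to the nowhere defined transducer exactly when this state is unreachable. ∎

**Theorem 2.** *Equivalence of two simple programs, each a list transducer or a branching program, is PSPACE-complete.*

*Proof.* Use the small machines of Propositions 1 and 2. By (S1), a control can be replaced by its state and the order and equality relations among its registers. This gives a graph $C$ of exponential size, with edges labelled by substitutions. Since $\mathbb Q$ is dense and has no endpoints, every path from the initial vertex is realized by an input. So $(\ast)$ holds for this graph.

*Short witnesses.* For a vertex $c$, let $E_i(c)$ be the vector space spanned by the polynomials
$$p_{c_j}\circ s_j\circ\dots\circ s_1$$
for all paths $c\xrightarrow{s_1}\cdots\xrightarrow{s_j}c_j$ with $0\le j\le i$. Each of these polynomials has the form $\mathrm{val}(U_1)-\mathrm{val}(U_2)$, where $U_1,U_2$ are obtained from the output words by substitutions.

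By (S3), their degree is at most $m$. So each space has dimension at most $(2|Y|+1)^m$. Moreover,
$$E_{i+1}(c)=E_0(c)+\sum_{c\xrightarrow{s}c'}E_i(c')\circ s .$$
The spaces increase with $i$. If none of them grows in some round, then none grows later. They are therefore stable after $N=|C|(2|Y|+1)^m$ rounds, and $N$ is singly exponential.

If the programs differ, then some element of $E_N(c_0)$ is nonzero at $\eta_0$, and hence so is one of its generators. Thus a path of length at most $N$ witnesses the difference.

*Search.* Guess such a path backwards, starting with the output words at its last vertex and applying the substitutions one at a time. For each of the two words, store:

- its at most $m$ variable occurrences, in order;
- at most one flagged letter, with its place among those occurrences;
- the lengths, in binary, of the stretches of unflagged letters around them.

A letter may be flagged nondeterministically when it is produced. By (S2) and (S3), each step adds polynomially many letters, so all stored numbers have polynomially many bits.

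The search may stop at the initial vertex, where it replaces all variables by $\varepsilon$. It accepts if the two lengths differ, or if the flagged letters differ and occupy the same position. This decides inequivalence in nondeterministic polynomial space. Savitch's theorem gives the upper bound.

*Hardness.* We use the usual simulation of a linear bounded automaton with binary tape. A simple transducer reads two keys $k_0<k_1$ to represent the bits. It keeps one data variable per cell, and stores the head position and the automaton's state in its own state. It performs one step for each further input symbol, and its output is defined only on acceptance. Compare it with the nowhere defined transducer. ∎

### 5.3 Checking preconditions and assertions

**Corollary 1.** *The following problems are decidable.*

1. *Do two programs agree on all inputs in the domain of a given list transducer?*
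2. *Do two given terms have the same value, or are both undefined, whenever a list transducer is in a given state?*
3. *Is every output of a given program sorted? Is every output free of repeated keys?*

*They are in PSPACE when all the programs are simple and each given term is copyless.*

*Proof.* For (1), add the machine tracking the precondition to the product. Its observation determines whether its result is $\bot$. In that case, replace both $W_1$ and $W_2$ by $\varepsilon$. Both proofs above apply unchanged.

For (2), compare two copies of the transducer that output the respective terms in the given state and are undefined elsewhere.

For (3), compare the program with the copy in which each output term $t$ is replaced by $\mathsf{sort}(t)$ or $\mathsf{uniq}(t)$, respectively. ∎

### 5.4 Undecidable extensions

For SDSTs, postconditions given by streaming acceptors can be checked in PSPACE [1]. This result does not extend to list transducers.

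**Theorem 3.** *It is undecidable whether a simple list transducer outputs $\varepsilon$ on some input.*

*Proof.* We reduce from the classical undecidable problem of whether a finite automaton with one reliable FIFO queue can reach a target state with an empty queue.

Treat sends as in the lower bound of Theorem 1. A rule receiving $a$ now requires $\mathit{read}<\mathit{curr}\le\mathit{sent}$. It executes $y:=y\cdot(a,\mathit{curr})$ and $\mathit{read}:=\mathit{curr}$. The output is defined only in the target state, where it is
$$z=\mathsf{sel}_{\text{not in }y}(x)\cdot\mathsf{sel}_{\text{not in }x}(y).$$
Here "not in $y$" abbreviates $\neg\bigvee_a(\mathit{tag}=a\wedge(a,\mathit{key})\in y)$, and likewise for $x$. The transducer is simple.

Both lists have strictly increasing keys, so $z=\varepsilon$ exactly when $x=y$. In that case the $i$-th receive has the message and the key of the $i$-th send. The guard $\mathit{curr}\le\mathit{sent}$ ensures that this send came first. The input therefore describes a reliable run that ends with an empty queue. Conversely, every such run to the target state gives an input with $x=y$. ∎

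**Theorem 4.** *Equivalence of list transducers becomes undecidable after adding any one of the following:*

1. *an operation $\mathsf{head}$ that returns the first symbol of a list;*
2. *guards $x=\varepsilon$;*
3. *an operation $\mathsf{rekey}_v$ that replaces every key in a list by $v$;*
4. *an operation that deletes only the first occurrence of a given symbol.*

*In cases 1–3 this holds for otherwise simple transducers that use the new feature once per run.*

*Proof.* Take the transducer and the term $z$ of Theorem 3, and let $a\ne b$ be tags.

For (1), the outputs $\mathsf{head}(z\cdot(a,\mathit{curr}))$ and $\mathsf{head}(z\cdot(b,\mathit{curr}))$ differ exactly when $z=\varepsilon$. For (3), replace $\mathsf{head}(t)$ by $\mathsf{uniq}(\mathsf{rekey}_{\mathit{curr}}(t))$.

For (2), add two transitions after the target state. The first assigns $z$ to a variable, and the second requires that variable to be empty. Define the output only after the second transition, and compare with the nowhere defined transducer.

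For (4), fix a key and represent a counter by a list of copies of one symbol. Concatenation increments the counter, the new operation decrements it, and a lookup tests it for zero. This simulates a two-counter machine, with the output defined only on halting. ∎

The operation in case 4 commutes with restriction to any set of keys. So the property in Lemma 2 alone does not give decidability.

## 6 Related work

The closest work is that of Alur and Černý [1]. Over infinite domains, Theorem 2 extends their equivalence theorem, with the same upper bound, to programs that sort, deduplicate and delete by key. The flagged letters in its proof follow their idea of guessing a mismatch. We know of no earlier decision procedure for equivalence in a class of programs over unbounded ordered data that contains SDSTs and is closed under applying these operations inside the loop. Sorting programs have been verified by transforming Horn clauses [8], and decidable verification of programs with order axioms has been studied under a coherence restriction [16].

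Following a few distinguished values through a computation is an established technique for data-independent systems [20, 3]. Lewis et al. [15] study list functions that commute with filtering, including sorting, reversal and duplicate removal. They show that such functions are determined by inputs with two distinct values. Lemmas 1 and 2 express the same principle for our operations. Our programs do not themselves commute with filtering, which is why we restrict only the output and retain a table for all keys.

Equivalence of copyful streaming transducers over finite alphabets is decidable [10]. The polynomial encoding and the use of ascending chains of ideals come from [4, 19], and the dimension argument in Theorem 2 goes back to Schützenberger [21]. Backward search over a well-quasi-order is the basic algorithm for well-structured systems [2, 11]. Representing ordered data by words is standard for data nets [14], and simulating lossy channels with increasing data values is familiar from timed and register automata [9].

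Well-quasi-orders and polynomial ideals are combined in the theory of equivariant ideals [12, 13], which Ghosh and Lopez apply to orbit-finite polynomial automata. Our backward algorithm is an elementary instance of that combination, arranged so that its complexity can be bounded. The contribution here is the reduction of Section 4, from iterated list operations and branching recursion to finitely many word variables, together with the resulting decidability, completeness and undecidability theorems.

## 7 Conclusions

Equivalence remains decidable when single-pass list programs are given sorting, duplicate removal, filtering and membership tests, and when they are compared with quicksort-style recursive programs. Simple programs can be compared in polynomial space. Allowing membership tests in the control raises the complexity to that of lossy channel systems.

The results do not cover code that traverses computed lists, such as the merge loop of mergesort, or items with several ordered fields. Theorem 4 shows that any treatment of such traversals will need further restrictions. The exact complexity for unrestricted branching programs alone also remains open.
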